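# SHARP EIGENVALUE BOUNDS FOR SYMMETRIC INDEFINITE PRECONDITIONERS OF SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schöberl and Zulehner bounded the extreme eigenvalues of a saddle point matrix with a symmetric indefinite block preconditioner. They assumed that the (1,1) block is positive semi-definite and coercive on the kernel of the (2,1) block, and they imposed two scaling conditions on the preconditioner. We keep the scaling conditions, admit any symmetric (1,1) block, and determine the exact range of every eigenvalue. The range depends on the spectrum of the preconditioned (1,1) block on the kernel, a global lower bound for this block, and the spectrum of the preconditioned inexact Schur complement. In particular, their bounds for the smallest eigenvalue and for the condition number are replaced by the best possible ones.

If the (1,1) block is positive definite on the kernel, the whole spectrum satisfies a system of multiplicative Horn inequalities. This system characterizes the possible spectra when no global lower bound is prescribed and the scaling condition for the Schur complement is strict. Finally, under the original assumptions on the (1,1) block, we drop the scaling condition for the Schur complement and obtain sharp bounds for the real eigenvalues and a dimension-independent estimate for GMRES.

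**Key words.** saddle point problems, indefinite preconditioners, eigenvalue bounds, Horn inequalities, Krylov subspace methods, optimal control

**AMS subject classifications.** 65F08, 65F10, 15A42

## 1. Introduction.

The subject of this paper is the preconditioning of linear systems

$$\mathcal K\begin{pmatrix}x\\p\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\qquad \mathcal K=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\tag{1.1}$$

with a real symmetric $n$-by-$n$ matrix $A$ and a real $m$-by-$n$ matrix $B$ of rank $m\ge1$. They arise from mixed finite element methods and from constrained optimization, see Brezzi and Fortin [6] and Benzi, Golub and Liesen [3]. In optimization $A$ is the Hessian of a Lagrangian. Second-order conditions control its sign only on $\ker B$, and away from a minimizer it may be indefinite even there.

We study the preconditioner of Bank, Welfert and Yserentant [2],

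$$\hat{\mathcal K}=\begin{pmatrix}\hat A&B^T\\B&H-\hat S\end{pmatrix},\qquad H=B\hat A^{-1}B^T,\tag{1.2}$$

with symmetric positive definite $\hat A$ and $\hat S$. These matrices are usually scaled so that

$$A\le\hat A\quad\text{and}\quad \hat S\le H.\tag{1.3}$$

If both inequalities are strict, $\mathcal D=\hat{\mathcal K}-\mathcal K$ defines a scalar product in which $\hat{\mathcal K}^{-1}\mathcal K$ is symmetric, much as in the method of Bramble and Pasciak [5]. Schöberl and Zulehner [18, Theorem 2.2] assumed (1.3) and

$$A\ge0,\qquad (Aw,w)\ge\alpha(\hat Aw,w)\ \text{ for } w\in\ker B,\qquad H\le\beta\hat S,\tag{1.4}$$

with $0<\alpha\le1\le\beta$. They proved that the eigenvalues of $\hat{\mathcal K}^{-1}\mathcal K$ satisfy

$$\tfrac12\Big[2+\alpha-1/\beta-\sqrt{(2+\alpha-1/\beta)^2-4\alpha}\Big]\le\lambda\le\beta+\sqrt{\beta^2-\beta}.\tag{1.5}$$

The upper bound goes back to the analysis of positive definite $A$ by Zulehner [21]. Tani and Simoncini [20] gave refined spectral estimates in the setting of the non-standard scalar product. For enclosures of real and non-real eigenvalues without (1.3), see Bergamaschi [4], Sesana and Simoncini [19] and Notay [16]. For convergence in norm with positive definite $A$, see Notay [17] and Chen and Wu [7]. Greif, Liesen and Ramme [11] give a recent analysis of the related block triangular preconditioners. For block diagonal preconditioners, indefinite $A$ was treated by Gould and Simoncini [10], and Krendl, Simoncini and Zulehner [14] found the best possible bounds in terms of the coercivity constant on the kernel. We know of no counterpart of the last result for (1.2).

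Here we improve (1.5) in three ways.

First, we assume only (1.3) and $A\ge\gamma\hat A$ for some real $\gamma$, and find the exact range of each of the $n+m$ eigenvalues (Theorem 2.2). No definiteness of $A$ is needed, not even on $\ker B$. Under (1.4) this gives the attained bound

$$\lambda_{\min}(\hat{\mathcal K}^{-1}\mathcal K)\ge\tfrac12\Big[\beta(1+\alpha)-\sqrt{\beta^2(1+\alpha)^2-4\alpha\beta}\Big]\ge\frac{\alpha}{1+\alpha}.\tag{1.6}$$

It is strictly better than (1.5) whenever $\beta>1$.

Second, for $A$ positive definite on $\ker B$, we show that the eigenvalues jointly satisfy a finite system of product inequalities. If $\hat S<H$ and $\gamma$ is left free, this system describes all possible spectra (Theorem 2.4).

Third, we keep (1.4) and $A\le\hat A$, but remove the condition $\hat S\le H$, which is the more expensive one to enforce (Theorem 2.5).

These results are proved in Section 2. Section 3 expresses them through the constants of Brezzi's theory, and Section 4 applies them to the control problem of [18]. Section 5 compares the bounds numerically, and Section 6 records what remains open.

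For symmetric matrices, $M\le N$ and $M<N$ mean that $N-M$ is positive semi-definite and positive definite, respectively. The Euclidean scalar product is $(\cdot,\cdot)$, and $\|\cdot\|$ is the Euclidean or spectral norm. Eigenvalues are counted with algebraic multiplicity. A *problem* is a quadruple $(A,B,\hat A,\hat S)$ as in (1.1) and (1.2).

## 2. The spectrum of the preconditioned matrix.

Let $\alpha_1\le\dots\le\alpha_{n-m}$ be the eigenvalues of the form $(Aw,w)$ relative to $(\hat Aw,w)$ on $\ker B$. Let $\beta_1\ge\dots\ge\beta_m$ be the eigenvalues of $\hat S^{-1}H$. We call these numbers the *data* of the problem. Under (1.3) we have $\alpha_i\le1\le\beta_j$. We extend both lists by

$$\alpha_i=1\quad(n-m<i\le n),\qquad \beta_j=1\quad(j>m),$$

and put $D_\alpha=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ and $D_\beta=\operatorname{diag}(\beta_1,\dots,\beta_m)$.

A change of bases in $\mathbb R^n$ and $\mathbb R^m$ acts on $\mathcal K$ and $\hat{\mathcal K}$ by the same congruence. It preserves the data and the spectrum of $\hat{\mathcal K}^{-1}\mathcal K$. Choosing bases orthonormal for $\hat A$ and $\hat S$, using a singular value decomposition of $B$, and rotating within $\ker B$, we may assume

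$$\hat A=I,\quad \hat S=I,\quad B=\begin{pmatrix}0&D_\beta^{1/2}\end{pmatrix},\quad A_{11}=\operatorname{diag}(\alpha_1,\dots,\alpha_{n-m}),\tag{2.1}$$

where $A_{11}$ is the leading block of $A$ of order $n-m$.

The first theorem reduces the problem to a symmetric matrix in which the data are separated from the remaining freedom.

**Theorem 2.1.** *Let data with $\alpha_i\le1\le\beta_j$ and a number $\gamma\le\alpha_1$ be given. The spectra of $\hat{\mathcal K}^{-1}\mathcal K$, over all problems with these data and with $\gamma\hat A\le A\le\hat A$, are exactly the spectra of the matrices*

$$\mathcal T=\begin{pmatrix}D_\alpha+R^TR&R^TD_\beta^{1/2}\\D_\beta^{1/2}R&D_\beta\end{pmatrix},\qquad R=(D_\beta-I)^{1/2}Q,$$

*where $Q$ runs through the real $m$-by-$n$ matrices with*

$$Q^TQ\le D_\alpha-\gamma I.\tag{2.2}$$

*Proof.* Assume (2.1) and put $E=I-A$, so that $E_{11}=I-A_{11}$ is prescribed. By the block Cholesky factorization of semi-definite matrices, $E\ge0$ holds if and only if

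$$E=LL^T,\qquad L=\begin{pmatrix}E_{11}^{1/2}&0\\Q_1&Q_2\end{pmatrix},$$

for some $m$-by-$n$ matrix $Q=(Q_1\ \ Q_2)$. Every $Q$ gives the prescribed leading block. The matrices $LL^T$ and $L^TL=I-D_\alpha+Q^TQ$ have the same eigenvalues. Hence $A\ge\gamma I$ is equivalent to (2.2).

It remains to compare the characteristic polynomials, and it suffices to do so for $\lambda$ different from all $\alpha_i$ and $\beta_j$. We have

$$\mathcal K-\lambda\hat{\mathcal K}=\begin{pmatrix}A_{11}-\lambda I&-E_{12}&0\\-E_{21}&(1-\lambda)I-E_{22}&(1-\lambda)D_\beta^{1/2}\\0&(1-\lambda)D_\beta^{1/2}&-\lambda(D_\beta-I)\end{pmatrix}.$$

Put $\Psi=Q(D_\alpha-\lambda I)^{-1}Q^T$. Since

$$E_{22}+E_{21}(A_{11}-\lambda I)^{-1}E_{12}=(1-\lambda)Q_1(A_{11}-\lambda I)^{-1}Q_1^T+Q_2Q_2^T=(1-\lambda)\Psi,$$

elimination of the first block turns the middle block into $(1-\lambda)(I-\Psi)$. In the remaining 2-by-2 block matrix the two lower blocks commute. Its determinant is therefore

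$$\det\big[-\lambda(1-\lambda)(I-\Psi)(D_\beta-I)-(1-\lambda)^2D_\beta\big]=(\lambda-1)^m\det\big[D_\beta-\lambda I-\lambda\Psi(D_\beta-I)\big].$$

With $\det\hat{\mathcal K}=(-1)^m$ and $\Theta=(D_\beta-I)(D_\beta-\lambda I)^{-1}$ we obtain

$$\det(\hat{\mathcal K}^{-1}\mathcal K-\lambda I)=\det(D_\alpha-\lambda I)\det(D_\beta-\lambda I)\det(I-\lambda\Psi\Theta).\tag{2.3}$$

Up to this point the condition $D_\beta\ge I$ has not been used.

The Schur complement of the block $D_\beta-\lambda I$ in $\mathcal T-\lambda I$ is

$$S(\lambda)=D_\alpha-\lambda I-\lambda Q^T\Theta Q.\tag{2.4}$$

The identity $\det(I-XY)=\det(I-YX)$ now shows that (2.3) equals $\det(\mathcal T-\lambda I)$. □

In particular, the eigenvalues are real under (1.3). We denote them by $\lambda_1\le\dots\le\lambda_{n+m}$.

For $\gamma\le a\le1\le b$, let $\varphi_-(a,b)\le\varphi_+(a,b)$ be the roots of

$$\begin{aligned}\chi_{a,b}(\lambda)&=(a-\lambda)(b-\lambda)-(a-\gamma)(b-1)\lambda\\&=\lambda^2-[b(1+a-\gamma)+\gamma]\lambda+ab.\end{aligned}\tag{2.5}$$

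Since $\chi_{a,b}(b)\le0$, the roots are real and $\varphi_+\ge b$. Thus $\varphi_-=ab/\varphi_+$ has the sign of $a$ and lies between $0$ and $a$. Also $\varphi_-(a,1)=a$.

For $\lambda<1$ we write

$$h_\lambda(a,b)=\frac{\chi_{a,b}(\lambda)}{b-\lambda}=a-\lambda-\lambda\,\theta(b)(a-\gamma),\qquad \theta(b)=\frac{b-1}{b-\lambda}.$$

Here $\theta$ is non-negative and increasing. The function $h_\lambda$ is increasing in $a$, with slope $b(1-\lambda)/(b-\lambda)$. It follows that, for $a>0$, the root $\varphi_-(a,b)$ is non-decreasing in $a$ and non-increasing in $b$. Moreover, $\varphi_+(1,b)$ is non-decreasing in $b$, because $\chi_{1,b}(\lambda)$ is non-increasing in $b$ for $\lambda\ge1$.

We can now state the main result.

**Theorem 2.2.** *Assume (1.3) and $A\ge\gamma\hat A$ with a real number $\gamma$.*

1. *If $k\le n$ and $\alpha_k\ge0$, then*
$$\max_{1\le i\le k}\varphi_-(\alpha_i,\beta_{k+1-i})\le\lambda_k\le\alpha_k.$$
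2. *If $k\le n$ and $\alpha_k<0$, then*
$$\alpha_k\le\lambda_k\le\min_{k\le i\le n}\varphi_-(\alpha_i,\beta_{i+1-k}).$$
3. *If $j\le m$, then*
$$\beta_j\le\lambda_{n+m+1-j}\le\varphi_+(1,\beta_j).$$

*These ranges are exact. For all data and $\gamma$ as in Theorem 2.1, every point of each interval is the value of the corresponding eigenvalue for some problem that has these data and satisfies the assumptions.*

*Proof.* By Theorem 2.1 we may work with

$$\mathcal T=\operatorname{diag}(D_\alpha,0)+W^TW,\qquad W=\begin{pmatrix}R&D_\beta^{1/2}\end{pmatrix}.$$

From $W^TW\ge0$ we get $\lambda_k\ge\min(\alpha_k,0)$ for $k\le n$. Now let $\alpha_k\ge0$ and consider the vectors $v=(x,-D_\beta^{-1/2}Rx)$ with $x_l=0$ for $l>k$. They form a $k$-dimensional subspace of $\ker W$, on which

$$(\mathcal Tv,v)=(D_\alpha x,x)\le\alpha_k\|v\|^2.$$

Hence $\lambda_k\le\alpha_k$. In part 1 it remains to treat the terms with $\alpha_i>0$. In part 2 it suffices to treat those with $\alpha_i<0$, since the term $i=k$ is negative.

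Let $\lambda<1$. Then $D_\beta-\lambda I>0$, so $\mathcal T-\lambda I$ has as many negative and as many zero eigenvalues as the matrix $S(\lambda)$ in (2.4). Let $X_j$ be the space of all $x\in\mathbb R^n$ for which the components of $Qx$ with index less than $j$ vanish. Its codimension is at most $j-1$. By (2.2),

$$0\le(\Theta Qx,Qx)\le\theta(\beta_j)\sum_l(\alpha_l-\gamma)x_l^2\quad\text{for }x\in X_j.\tag{2.6}$$

For part 1, let $\alpha_i>0$, $j=k+1-i$ and $0<\lambda<\varphi_-(\alpha_i,\beta_j)$. If $x\in X_j$ and $x_l=0$ for $l<i$, then (2.6) gives

$$(S(\lambda)x,x)\ge\sum_{l\ge i}h_\lambda(\alpha_l,\beta_j)x_l^2\ge h_\lambda(\alpha_i,\beta_j)\|x\|^2\ge0.$$

These vectors form a space of codimension at most $i+j-2=k-1$. Therefore $\lambda_k\ge\lambda$, and we let $\lambda$ tend to $\varphi_-(\alpha_i,\beta_j)$.

For part 2, let $\alpha_i<0$, $j=i+1-k$ and $\lambda=\varphi_-(\alpha_i,\beta_j)<0$. If $x\in X_j$ and $x_l=0$ for $l>i$, then (2.6) gives

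$$(S(\lambda)x,x)\le\sum_{l\le i}h_\lambda(\alpha_l,\beta_j)x_l^2\le h_\lambda(\alpha_i,\beta_j)\|x\|^2=0.$$

These vectors form a space of dimension at least $i-j+1=k$. Therefore $\lambda_k\le\lambda$.

The lower bound in part 3 is Cauchy's interlacing theorem for the principal submatrix $D_\beta$. For the upper bound, let $\lambda>\varphi_+(1,\beta_j)$. Then $\Lambda=\operatorname{diag}(\lambda I-D_\alpha,\lambda I)$ is positive definite. The number of positive eigenvalues of $\mathcal T-\lambda I=W^TW-\Lambda$ equals the number of eigenvalues of $W\Lambda^{-1}W^T$ that exceed 1. By (2.2),

$$W\Lambda^{-1}W^T=R(\lambda I-D_\alpha)^{-1}R^T+\frac1\lambda D_\beta\le\frac{1-\gamma}{\lambda-1}(D_\beta-I)+\frac1\lambda D_\beta.$$

The diagonal entries on the right are non-increasing, and the $j$-th one is

$$1-\frac{\chi_{1,\beta_j}(\lambda)}{\lambda(\lambda-1)}<1.$$

So at most $j-1$ eigenvalues of $\mathcal T$ exceed $\lambda$, which proves the upper bound.

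We turn to exactness. The choice $Q=0$ gives the endpoints $\alpha_k$ and $\beta_j$. For the other endpoints, take a set of pairs $(i,j)$ with $i\le n$ and $j\le m$, in which no $i$ and no $j$ is repeated. Put $Q_{ji}=(\alpha_i-\gamma)^{1/2}$ for these pairs and $Q_{ji}=0$ otherwise. Then (2.2) holds, and $\mathcal T$ splits into blocks of order one and two. A pair contributes the eigenvalues $\varphi_\pm(\alpha_i,\beta_j)$. An unpaired index contributes $\alpha_i=\varphi_-(\alpha_i,1)$ or $\beta_j$.

- In part 1, pair $i\le k$ with $k+1-i$ whenever $k+1-i\le m$. Then at least $k$ eigenvalues do not exceed the stated maximum.
- In part 2, pair $i\ge k$ with $i+1-k$ whenever $i+1-k\le m$. Then at most $k-1$ eigenvalues lie below the stated minimum.
- In part 3, pair $n-m+l$ with $l$ for $l=1,\dots,m$. Then at least $j$ eigenvalues are at least $\varphi_+(1,\beta_j)$.

In each case the bound already proved must hold with equality. The matrices $tQ$, $0\le t\le1$, give all intermediate values by continuity. □

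The sharp form of (1.5) is a special case.

**Corollary 2.3.** *Assume (1.3) and $A\ge\gamma\hat A$ with $\gamma\le0$.*

1. *For $k\le n$ and $j\le m$,*
$$\lambda_k=t_k\alpha_k\ \text{ with }\ \frac1{1+\alpha_k-\gamma}\le t_k\le1,\qquad \beta_j\le\lambda_{n+m+1-j}\le(2-\gamma)\beta_j.$$
2. *If $\alpha_1\ge\alpha>0$ and $\beta_1\le\beta$, then*
$$\varphi_-(\alpha,\beta)\le\lambda_{\min}(\hat{\mathcal K}^{-1}\mathcal K),\qquad \lambda_{\max}(\hat{\mathcal K}^{-1}\mathcal K)\le\varphi_+(1,\beta).\tag{2.7}$$
*For all $0<\alpha\le1\le\beta$, a single problem with $n=3$ and $m=2$ attains both bounds.*

*Proof.* By Theorem 2.2, $\lambda_k$ lies between $\alpha_k$ and $\varphi_-(\alpha_k,\beta_1)$. Since $\varphi_-(a,b)\ge\min(a,0)\ge\gamma$, the sum of the roots in (2.5) gives $\varphi_+(a,b)\le b(1+a-\gamma)$. Together with $\varphi_-=ab/\varphi_+$ and part 3 of Theorem 2.2, this proves part 1.

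The bounds (2.7) follow from Theorem 2.2 and the monotonicity of $\varphi_\pm$. For equality take $\alpha_1=\alpha$, $\beta_1=\beta_2=\beta$ and the pairs $(1,1)$ and $(2,2)$. □

For $\gamma=0$, (2.7) consists of (1.6) and the upper bound of (1.5). The lower bounds in (1.5) and (1.6) are the smallest positive solutions of

$$(\alpha-\lambda)(1-\lambda)=(1-1/\beta)\lambda\qquad\text{and}\qquad(\alpha-\lambda)(1-\lambda)=(1-1/\beta)\lambda^2,$$

respectively. So (1.6) is strictly larger for $\beta>1$, and the ratio of the two tends to $2-1/\beta$ as $\alpha\to0$. An explicit problem that attains (1.6) is

$$A=\begin{pmatrix}\alpha&-\sqrt{\alpha(1-\alpha)}\\-\sqrt{\alpha(1-\alpha)}&1-\alpha\end{pmatrix},\quad B=\begin{pmatrix}0&\sqrt\beta\end{pmatrix},\quad \hat A=I,\quad \hat S=1.$$

The same matrix $A$ is extremal for block diagonal preconditioning in [14].

Requiring strict inequalities in (1.3) does not improve (2.7) when $\alpha<1<\beta$. Indeed, in the example of Corollary 2.3 one can replace $A$ by $(1-\varepsilon)A+\varepsilon\alpha\hat A$ and let $\varepsilon\to0$.

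The corollary also has a converse aspect. For $\gamma=0$ and $\alpha_1>0$ it gives

$$\frac{\beta_1}{\alpha_1}\le\frac{\lambda_{\max}}{\lambda_{\min}}\le2(1+\alpha_1)\frac{\beta_1}{\alpha_1}.$$

Thus the best constants in (1.4) determine the condition number of every individual problem up to a factor of at most 4.

*Remark.* The bounds (2.7) extend to a (2,2) block $-C$ in $\mathcal K$ with $C\ge0$, and then $B$ may be rank deficient. Keep (1.2) and assume $\gamma\hat A\le A\le\hat A$, $\hat S\le H+C\le\beta\hat S$, $\gamma\le0<\alpha\le1$, and

$$(Aw,w)+(Cq,q)\ge\alpha\big[(\hat Aw,w)+(Cq,q)\big]\quad\text{whenever }Bw=Cq.$$

Write $C=ZZ^T$ with $Z$ of full column rank. The kernel of $(B\ \ Z)$ consists of the vectors $(w,-Z^Tq)$ with $Bw=Cq$. Hence Corollary 2.3 applies to the problem $(\operatorname{diag}(A,I),(B\ \ Z),\operatorname{diag}(\hat A,I),\hat S)$. For $\lambda\ne1$, elimination of the added unknowns from its pencil gives exactly $\mathcal K-\lambda\hat{\mathcal K}$.

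Theorem 2.2 treats one eigenvalue at a time. To describe the spectrum as a whole we use the solution of the multiplicative Horn problem.

Let $N=n+m$. For a set $\mathsf I=\{i_1<\dots<i_r\}$ put $\pi(\mathsf I)=(i_r-r,\dots,i_1-1)$. Three subsets $\mathsf I,\mathsf J,\mathsf L$ of $\{1,\dots,N\}$ of the same size $r$, $1\le r<N$, form a *Horn triple* if the Littlewood–Richardson coefficient $c_{\pi(\mathsf I)\pi(\mathsf J)}^{\pi(\mathsf L)}$ is non-zero. The following is known.

**(H)** *Let $a,b,c$ be non-increasing positive $N$-tuples. There are real $N$-by-$N$ matrices with singular values $a$ and $b$ whose product has singular values $c$ if and only if $\prod c_l=\prod a_i\prod b_j$ and*
$$\prod_{l\in\mathsf L}c_l\le\prod_{i\in\mathsf I}a_i\prod_{j\in\mathsf J}b_j\quad\textit{for all Horn triples.}$$

For complex matrices this follows from the work of Klyachko [12] and of Knutson and Tao [13], see Fulton [9]. The real case is due to Alekseev, Meinrenken and Woodward [1].

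We call a Horn triple *balanced* if the integer

$$d=\#\{i\in\mathsf I:i\le n\}+\#\{j\in\mathsf J:j\le m\}-\#\mathsf L$$

is zero. Put $\lambda_l^\downarrow=\lambda_{N+1-l}$ and $\alpha_i^\downarrow=\alpha_{n+1-i}$.

**Theorem 2.4.** *If (1.3) holds and $\alpha_1>0$, then all eigenvalues are positive,*

$$\prod_{l=1}^N\lambda_l=\prod_{i=1}^n\alpha_i\prod_{j=1}^m\beta_j,\tag{2.8}$$

*and, for all balanced Horn triples,*

$$\prod_{l\in\mathsf L}\lambda_l^\downarrow\le\prod_{i\in\mathsf I,\ i\le n}\alpha_i^\downarrow\prod_{j\in\mathsf J,\ j\le m}\beta_j.\tag{2.9}$$

*Conversely, let data with $0<\alpha_i\le1$ and $\beta_m>1$ be given. Then every positive ordered $N$-tuple that satisfies (2.8) and (2.9) is the spectrum of $\hat{\mathcal K}^{-1}\mathcal K$ for a problem with these data and with (1.3). The matrix $A$ of this problem may be indefinite on $\mathbb R^n$.*

*Proof.* We have $\mathcal T=G(R)^TG(R)$ with the non-singular matrix

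$$G(R)=\begin{pmatrix}D_\alpha^{1/2}&0\\R&D_\beta^{1/2}\end{pmatrix}.$$

If $\beta_m>1$, every real $m$-by-$n$ matrix $R$ occurs in Theorem 2.1 once $\gamma$ is sufficiently negative. It therefore suffices to show that (2.8) and (2.9) characterize the squared singular values of the matrices $G(R)$.

For $t>0$ and an orthogonal matrix $O$ put

$$G_t(O)=\frac1t\begin{pmatrix}I&0\\0&tD_\beta^{1/2}\end{pmatrix}O\begin{pmatrix}tD_\alpha^{1/2}&0\\0&I\end{pmatrix}=\begin{pmatrix}O_{11}D_\alpha^{1/2}&t^{-1}O_{12}\\tD_\beta^{1/2}O_{21}D_\alpha^{1/2}&D_\beta^{1/2}O_{22}\end{pmatrix}.$$

Let $t^2\alpha_1\ge1$. By (H), a positive tuple $(\lambda_l)$ consists of the squared singular values of some $G_t(O)$ if and only if (2.8) holds and

$$\prod_{l\in\mathsf L}\lambda_l^\downarrow\le t^{2d}\prod_{i\in\mathsf I,\ i\le n}\alpha_i^\downarrow\prod_{j\in\mathsf J,\ j\le m}\beta_j\quad\text{for all Horn triples.}\tag{2.10}$$

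The matrix $G_t(I)$ does not depend on $t$. Letting $t\to\infty$ shows that $d\ge0$ for every Horn triple.

Given $R$, put

$$Y=D_\beta^{-1/2}RD_\alpha^{-1/2},\qquad O_t=\exp\left[\frac1t\begin{pmatrix}0&-Y^T\\Y&0\end{pmatrix}\right].$$

Then $G_t(O_t)\to G(R)$ as $t\to\infty$. Equation (2.8) and the inequalities (2.10) with $d=0$ pass to the limit. This proves necessity.

Conversely, assume (2.8) and (2.9). Since $d\ge1$ for every unbalanced triple, (2.10) holds for all large $t$. So there are orthogonal matrices $O_t$ such that $G_t(O_t)$ has the squared singular values $\lambda_l$. Along a sequence $t\to\infty$, both $O_t$ and $G_t(O_t)$ converge.

The (2,1) block of $G_t(O_t)$ is bounded, so the limit $O$ of $O_t$ has $O_{21}=0$. Thus $O_{11}$ and $O_{22}$ are orthogonal, and the limit of $G_t(O_t)$ is block lower triangular. Multiplying it by $\operatorname{diag}(O_{11}^T,I)$ from the left and by $\operatorname{diag}(I,O_{22}^T)$ from the right gives a matrix $G(R)$ with the required singular values. □

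The padding of the two lists in this proof is a multiplicative version of a device used by Li and Poon [15] for the diagonal blocks of Hermitian matrices.

Enforcing $\hat S\le H$ requires a lower estimate for the spectrum of the preconditioned Schur complement. The last theorem of this section does without this condition. It concerns GMRES for the left-preconditioned system in the scalar product given by $\operatorname{diag}(\hat A,\hat S)$, and $r^{(k)}$ denotes the norm of the $k$-th residual.

**Theorem 2.5.** *Assume (1.4), $A\le\hat A$, and $s\hat S\le H$ with $0<s<1$. Let $\varphi_\pm$ be defined with $\gamma=0$.*

1. *The real eigenvalues of $\hat{\mathcal K}^{-1}\mathcal K$ satisfy*
$$\min\{s,\varphi_-(\alpha,\beta)\}\le\lambda\le\varphi_+(1,\beta),$$
*and both bounds can be attained. The non-real eigenvalues satisfy $|1-\lambda|\le\sqrt{1-s}$.*
2. *There is an absolute constant $C_0$ such that*
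$$r^{(k)}\le\kappa^{C_0}e^{-k/\sqrt\kappa}\,r^{(0)},\qquad \kappa=\frac{16\beta}{s\min(\alpha,s)}.$$

*Proof.* Assume (2.1). Relations (2.2) and (2.3) remain valid. A real $\lambda$ outside the stated interval differs from all $\alpha_i$ and $\beta_j$. So it is an eigenvalue only if 1 is an eigenvalue of $\lambda\Psi\Theta$.

If $0\le X\le xI$ and $Y\le yI$ with $y\ge0$, then the eigenvalues of $XY$ are at most $xy$. We use this in three cases, with the bounds for $\Psi$ coming from (2.2).

- For $\lambda\le0$ we have $0\le\Psi\le I$ and $\lambda\Theta<I$.
- For $0<\lambda<\min\{s,\varphi_-(\alpha,\beta)\}$ we have $0\le\Psi\le\frac\alpha{\alpha-\lambda}I$ and $\lambda\Theta\le\frac{\lambda(\beta-1)}{\beta-\lambda}I$. The product of the two bounds is less than 1 because $\chi_{\alpha,\beta}(\lambda)>0$.
- For $\lambda>\varphi_+(1,\beta)$ we have $0\le-\Psi\le\frac1{\lambda-1}I$ and $-\lambda\Theta\le\frac{\lambda(\beta-1)}{\lambda-\beta}I$. The product is less than 1 because $\chi_{1,\beta}(\lambda)>0$.

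This proves the bounds for real eigenvalues. They are attained by Corollary 2.3 and by the choice $Q=0$, $\beta_m=s$.

Next put $c=\sqrt{1-s}$ and $V=I-D_\beta\le c^2I$. Then

$$\mathcal M=I-\hat{\mathcal K}^{-1}\mathcal K=\begin{pmatrix}(I-B^TB)E&-B^TV\\BE&V\end{pmatrix}.$$

The Schur complement of $zI-V$ in $zI-\mathcal M$ is

$$\Sigma(z)=zI-\big[I-zB^T(zI-V)^{-1}B\big]E.\tag{2.11}$$

Define $\omega(z)=(1-z)(1-c^2/z)$. Let $|z|>c$, $\operatorname{Im}z>0$, $x\in\mathbb C^n$ and $y=Ex$. Then

$$(1-c^2/z)\,y^*\Sigma x=(z-c^2)x^*Ex-(1-c^2/z)\|y\|^2+(z-c^2)(By)^*(zI-V)^{-1}By.$$

The last term has non-negative imaginary part, since $V\le c^2I$. Also $x^*Ex\ge\|y\|^2$, since $0\le E\le I$. Hence the imaginary part of the right-hand side is at least

$$\operatorname{Im}z\,(1-c^2/|z|^2)\|y\|^2=|\operatorname{Im}\omega(z)|\,\|y\|^2.$$

If $\Sigma x=0$, this gives $y=0$, and then $x=0$ by (2.11). So $\Sigma(z)$ is invertible and

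$$\|E\Sigma(z)^{-1}\|\le2/|\operatorname{Im}\omega(z)|.\tag{2.12}$$

By conjugation the same holds for $\operatorname{Im}z<0$. This completes part 1.

For part 2, note that $\omega$ maps $\{|z|>c\}$ conformally onto the complement of $[(1-c)^2,(1+c)^2]$. Since $1-c\ge s/2$, this interval lies in $J=[4\beta/\kappa,4\beta]$. Put

$$\Omega=\{|z|\le c\}\cup\{|z|>c:\ \omega(z)\in J\}.$$

Every eigenvalue $z$ of $\mathcal M$ or $V$ with $|z|>c$ is real and satisfies $\min(\alpha,s)/2\le1-z\le2\beta$. For such $z$ we also have $s/2\le1-c^2/z\le2$. Hence $\Omega$ contains both spectra.

Let $z\notin\Omega$ and $\delta=\operatorname{dist}(\omega(z),J)$. We claim that

$$\operatorname{dist}(z,\Omega)\ge\delta/2,\qquad \|E\Sigma(z)^{-1}\|\le8/\delta.\tag{2.13}$$

The first inequality holds because $|\omega(z)-\omega(z')|\le2|z-z'|$ for $|z|,|z'|\ge c$. The second follows from (2.12) if $|\operatorname{Im}\omega(z)|\ge\delta/2$.

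Otherwise put $\xi=\operatorname{Re}\omega(z)$ and $r=\delta/2$. As a function of $\omega$, the matrix $E\Sigma^{-1}$ is analytic on the disc $|\omega-\xi|\le r$. On the boundary of this disc, $|(\omega-\xi)^2-r^2|=2r|\operatorname{Im}\omega|$. By (2.12) and the maximum principle,

$$\big\|[(\omega-\xi)^2-r^2]\,E\Sigma^{-1}\big\|\le4r$$

in the disc. At $\omega(z)$ the scalar factor has modulus at least $r^2$, and (2.13) follows.

Let $\omega_0$ and $\ell$ be the midpoint and the half-length of $J$. The relation $\omega(z)=\omega_0-\frac\ell2(u+1/u)$ defines a conformal map $u=\Phi(z)$ of the complement of $\Omega$ onto $\{|u|>1\}$, with a simple pole at infinity. Define $\rho>1$ by

$$\rho^2=\Phi(1)=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},$$

and let $\Gamma$ be the curve $|\Phi|=\rho$. Since $\kappa\ge16\beta$, we have $\ell\ge15/8$, $\rho\le1.3$ and $\rho-1\ge\log\rho\ge1/\sqrt\kappa$.

The identity $u+1/u-v-1/v=(u-v)(1-1/(uv))$, applied with $|v|=1$ and with $v=\rho^2$, shows that on $\Gamma$

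$$\min\{\delta,|\omega(z)|\}\ge\frac{\ell(\rho-1)^2}{2\rho}\ge\frac1{2\kappa}.$$

Thus $\Gamma$ has distance at least $1/(4\kappa)$ from 1 and from $\Omega$, in particular from $0$, from $\pm c$ and from the spectrum of $V$. Furthermore, $\|B\|^2$, $\|V\|$ and, on $\Gamma$, $|z|$ are at most $\kappa$. By (2.11),

$$\Sigma^{-1}=z^{-1}\Big(I+\big[I-zB^T(zI-V)^{-1}B\big]E\Sigma^{-1}\Big).$$

With (2.13) and the block inversion formula, this bounds $\|(zI-\mathcal M)^{-1}\|$ on $\Gamma$ by a fixed power of $\kappa$. The length of $\Gamma$ has such a bound too, because $\omega(\Gamma)$ is an ellipse of length at most $2\pi\ell\rho$ and $|\omega'(z)|^{-1}=|z|^2/|z^2-c^2|$.

We finish with the classical Faber polynomial construction, see Eiermann [8]. Let $F_k$ be the polynomial part of $\Phi^k$ at infinity and put $p_k=1+\rho^{-2k}(F_k-F_k(1))$. This is a real polynomial of degree at most $k$ with $p_k(1)=1$. The function $\Phi^k-F_k$ is analytic outside $\Omega$ and vanishes at infinity. The spectrum of $\mathcal M$ lies inside $\Gamma$, and 1 lies outside. Cauchy's formula therefore gives

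$$p_k(\mathcal M)=\frac{\rho^{-2k}}{2\pi i}\int_\Gamma\Phi(z)^k\Big[(zI-\mathcal M)^{-1}-\frac1{z-1}I\Big]dz.$$

Hence $\|p_k(\mathcal M)\|\le\kappa^{C_0}\rho^{-k}\le\kappa^{C_0}e^{-k/\sqrt\kappa}$ with an absolute constant $C_0$. The minimal residual property of GMRES completes the proof. □

For positive definite $A$, enclosures of the non-real eigenvalues by discs around 1 are known, cf. [4, 16]. The point of Theorem 2.5 is that coercivity on $\ker B$ suffices.

If $s$ is known, one can replace $\hat S$ by $s\hat S$ and obtain a condition number bound of order $\beta/(\alpha s)$. For $s\ge\alpha$, the number $\kappa$ has the same order. In that case GMRES without any knowledge of $s$ matches the iteration bound of the rescaled conjugate gradient method up to a logarithmic factor.

## 3. Application to mixed variational problems.

Let $A_h$ and $B_h$ represent the bilinear forms $a$ and $b$ of a discretized mixed problem, with $a$ symmetric. Let $X_h$ and $Q_h$ represent the scalar products of the two spaces, and write $\|x\|_{X_h}=(X_hx,x)^{1/2}$. In their general form [6], Brezzi's conditions read

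$$-\|a\|X_h\le A_h\le\|a\|X_h,\qquad k_0^2Q_h\le B_hX_h^{-1}B_h^T\le\|b\|^2Q_h,\tag{3.1}$$

$$\sup_{0\ne w\in\ker B_h}\frac{(A_hx,w)}{\|w\|_{X_h}}\ge\alpha_0\|x\|_{X_h}\quad\text{for }0\ne x\in\ker B_h,\tag{3.2}$$

with $k_0>0$ and $0<\alpha_0\le\|a\|$. In [18] the form $a$ must in addition be non-negative, and coercive on the kernel. We use the same preconditioners as [18],

$$\hat A_h=\frac1\sigma\hat X_h,\qquad \hat S_h=\frac\sigma\tau\hat Q_h,\tag{3.3}$$

where $\sigma,\tau>0$ and, for some $q_X,q_Q\in[0,1)$,

$$(1-q_X)\hat X_h\le X_h\le\hat X_h,\qquad(1-q_Q)\hat Q_h\le Q_h\le\hat Q_h.\tag{3.4}$$

Put

$$\alpha=\sigma(1-q_X)\alpha_0,\qquad s=\tau(1-q_X)(1-q_Q)k_0^2,\qquad\beta=\tau\|b\|^2.$$

**Lemma 3.1.** *Assume (3.1)–(3.4), $\sigma\|a\|\le1$ and $s\ge1$. Then all eigenvalues of $\hat{\mathcal K}_h^{-1}\mathcal K_h$ are real and satisfy*

$$\frac\alpha{2+\alpha}\le|\lambda|\le3\beta.$$

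*The number of negative eigenvalues equals the negative index of inertia of $a$ on $\ker B_h$.*

*Proof.* From (3.1), (3.3) and (3.4) we get

$$-\hat A_h\le A_h\le\hat A_h,\qquad s\hat S_h\le B_h\hat A_h^{-1}B_h^T\le\beta\hat S_h.\tag{3.5}$$

Since $X_h\ge\sigma(1-q_X)\hat A_h$, condition (3.2) gives $|\alpha_i|\ge\alpha$ for all $i$. Now apply part 1 of Corollary 2.3 with $\gamma=-1$. □

If $\sigma\|a\|<1$ and $s>1$, then $\mathcal D>0$. The conjugate gradient method in this scalar product then applies whenever $a$ is coercive on the kernel, even if $a$ is indefinite elsewhere. Under (3.2) alone, MINRES applies. In both cases the convergence rate is bounded in terms of $\alpha$ and $\beta$.

## 4. A problem from optimal control.

The model problem of [18] is to minimize

$$\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\nu2\|u\|_{L^2}^2$$

subject to $-\Delta y+y=u$ with homogeneous Neumann conditions. State, control and multiplier are discretized by continuous piecewise linear elements, and the norms are

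$$\|(y,u)\|_X^2=\|y\|_{L^2}^2+\sqrt\nu\|y\|_{H^1}^2+\nu\|u\|_{L^2}^2,\qquad\|p\|_Q^2=\nu^{-1}\|p\|_{L^2}^2+\nu^{-1/2}\|p\|_{H^1}^2.$$

By [18, Lemma 4.1] and its discrete version, $a$ is non-negative and coercive on the kernel. The constants $\|a\|=\|b\|=1$, $\alpha_0=2/3$ and $k_0^2=3/4$ are valid for all $h$ and $\nu$.

In the limiting case $q_X=q_Q=0$, $\sigma=1$, $\tau=4/3$, Corollary 2.3 gives

$$\frac{10-2\sqrt7}9\le\lambda\le2,\qquad\frac{\lambda_{\max}}{\lambda_{\min}}\le\frac{5+\sqrt7}2.$$

One may also omit the scaling and take $\sigma=\tau=1$. Then (3.5) still holds, and Theorem 2.5 applies with

$$\alpha=\tfrac23(1-q_X),\qquad s=\tfrac34(1-q_X)(1-q_Q),\qquad\beta=1.$$

So GMRES converges uniformly in $h$ and $\nu$ for any fixed $q_X,q_Q<1$. The preconditioned Richardson iteration converges as well. Its spectral radius is at most $\max\{1-\alpha,\sqrt{1-s}\}$, which equals $1/2$ for $q_X=q_Q=0$.

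## 5. Numerical comparison.

Table 5.1 evaluates the two lower bounds under (1.3) and (1.4), together with the resulting bounds for $\lambda_{\max}/\lambda_{\min}$. The entries are rounded values of the formulas, not results of experiments. The first row belongs to Section 4.

**Table 5.1.** *The bounds of [18] and the best possible bounds.*

| $\alpha$ | $\beta$ | $\lambda_{\min}$ by (1.5) | $\lambda_{\min}$ by (1.6) | condition number by (1.5) | condition number by (2.7) |
|---|---|---|---|---|---|
| 2/3 | 4/3 | 0.457 | 0.523 | 4.38 | 3.82 |
| 0.1 | 10 | 0.0513 | 0.0917 | 380 | 213 |
| 0.01 | 100 | 0.00501 | 0.00990 | 39800 | 20147 |

## 6. Concluding remarks.

Under (1.3), the spectrum of $\hat{\mathcal K}^{-1}\mathcal K$ is close to the union of three lists: the spectrum of the preconditioned (1,1) block on $\ker B$, the spectrum of $\hat S^{-1}H$, and $m$ ones. For $A\ge0$, corresponding entries differ by a factor of at most 2, however poor the two preconditioners are. Theorem 2.2 gives the exact extent of this difference, so no better bound for a single eigenvalue can be derived from the same information.

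Two questions remain open. For a prescribed $\gamma$, in particular for $A\ge0$, Theorem 2.1 parametrizes all spectra, but we have no complete description of them by inequalities. Also, the estimate for GMRES in Theorem 2.5 is only an upper bound, and we do not claim that its rate is optimal.
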